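# Selecting from Rankings with a Query Budget Independent of the Number of Alternatives

Claude

*Autonomous unpublished manuscript*

## AbstractRecommendation, model selection, and allocation systems choose one of $m$ alternatives on behalf of $n$ agents. They can often tell how each agent orders the alternatives, but not how much the agent values them. Since rankings alone can lead to low welfare, one asks each agent for a few true values. Prior works recover a constant fraction of the optimal welfare with $O(\log m)$ queries per agent. When the alternatives are slates, policies, or allocations, however, $m$ is exponentially large.

We determine the number of queries needed when $m$ is unrestricted. Our first result records two limits: a constant fraction requires $\Omega(\log n)$ queries per agent, and no budget independent of $m$ guarantees more than half of the optimum. Our second and main result is a randomized algorithm that meets both limits. For any fixed $\varepsilon>0$, it obtains a $1/(2+\varepsilon)$ fraction of the optimum with $O(\log n)$ queries per agent, however many alternatives there are. A deterministic version obtains the same fraction with an optimal total of $O(n\log n)$ queries. Both algorithms extend to submodular objectives.

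## 1 Introduction

Many learning systems end by choosing one alternative for a population. A platform picks a slate for a group of users, a developer picks a model for a collection of tasks, and a market picks an allocation for its participants. In each case there are $n$ agents and a set $A$ of $m$ alternatives. Agent $i$ has utility $v_i(a)\ge 0$ for alternative $a$, and the goal is to solve

$$\mathrm{OPT}:=\max_{a\in A}F(a),\qquad\text{where}\qquad F(a):=f\big(v_1(a),\dots,v_n(a)\big).$$

**A family of objectives.** The standard choice is the social welfare $f(u)=\sum_i u_i$. We also allow objectives with diminishing returns, such as $\ell_p$-norms and sums of concave functions of linear forms. The bounds in this introduction are stated for social welfare.

**Bias in observed utilities.** A system rarely sees $v_i$. It sees ratings or learned scores, on a scale that changes from agent to agent. As in the bias model of Mehrotra and Vishnoi [14], one can think of a score as an unknown increasing function of the latent utility. If every agent has a different such function, then only each agent's ranking can be trusted.

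**A model with queries.** Amanatidis, Birmpas, Filos-Ratsikas, and Voudouris [1] proposed supplementing the rankings with *value queries*, each of which reveals one number $v_i(a)$. An algorithm is judged by its *distortion*, the worst-case ratio of $\mathrm{OPT}$ to the expected value of its output. They asked how many queries per agent are needed for constant distortion. In the applications above, $A$ is a combinatorial family or a hypothesis class, and even $\log m$ can be more than one can ask of an agent.

> *How many queries per agent are needed for constant distortion when the number of alternatives is unrestricted?*

**Related work.** The mechanism of [1] has constant distortion with $O(\log^2 m)$ queries per agent, and its authors conjectured that $O(\log m)$ suffice. A recent work [18] confirms this, with distortion $1+\varepsilon$ for any constant $\varepsilon>0$. For one-sided matching, [18] also obtains distortion $2+\varepsilon$ with $O(\log n)$ queries, and shows that even randomized mechanisms need $\Omega(\log n)$.

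For each constant budget $\lambda$, Ebadian and Shah [8] obtain the optimal deterministic distortion $O(\min\{n,m\}^{1/\lambda})$. Hence, with a constant budget, a large number of alternatives does no additional harm. The hidden factor in their bound grows with $\lambda$, so it does not give constant distortion. To our knowledge, it was open whether any budget polylogarithmic in $n$ and independent of $m$ gives constant distortion.

**The profile of the optimum.** Our method resembles the approach of [14] to submodular maximization with biased inputs. Their algorithm does not search for the optimal set. It estimates a short *profile* of that set, namely how many items it takes from each category. The estimate comes from a random reference group, which stands in for the whole population. Once the profile is known, the order within each group suffices to realize it.

We work with a different profile: the rounded utility that each agent gets from the optimal alternative. Its length does not depend on $m$. We have no random group to serve as a stand-in, so we construct a random stand-in for the optimum from a symmetric zero-sum game.

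**Our contributions.** We answer the question above. For every constant distortion greater than $2$, the randomized query complexity is $\Theta(\log n)$ per agent. For distortion below $2$, no function of $n$ alone suffices.

The lower bounds (Theorem 4.1) are simple, and the logarithmic one also follows from [18]. The main contribution is the matching upper bound (Theorem 4.2), together with its deterministic version (Theorem 4.3).

| | Queries per agent | Distortion |
|---|---|---|
| [1] | $O(\log^2 m)$ | $O(1)$ |
| [8] | constant $\lambda$ | $O(\min\{n,m\}^{1/\lambda})$ |
| [18] | $O(\log m)$ | $1+\varepsilon$ |
| Theorem 4.2 (randomized) | $O(\log n)$ | $2+\varepsilon$ |
| Theorem 4.3 (deterministic) | $O(\log n)$ on average, $O(\log^2 n)$ at most | $2+\varepsilon$ |

Since $A$ is arbitrary, these query bounds hold under any feasibility constraint. For example, they hold for allocating any number of goods among agents with arbitrary valuations of bundles, given their rankings of the bundles.

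## 2 Other related work

**Distortion with queries.** Procaccia and Rosenschein [15] introduced distortion. Value queries for matching and related graph problems are studied in [2, 3]. Caragiannis and Fehrs [5] give a randomized mechanism with $O(\log m)$ queries and $O(\log m)$ distortion, and prove a logarithmic lower bound on the queries needed for constant distortion. The regime opposite to ours, in which agents far outnumber alternatives, is studied in [19].

**Selection under bias.** The works [6, 13, 14] recover latent utility without queries. They rely on the assumption that latent utilities do not differ systematically between groups. We make no stochastic assumption.

**Lotteries and multiplicative weights.** Our game is a weighted variant of the games that define maximal lotteries [10] and popular mixed matchings [12]. Stable lotteries and committees [7] play a related role in [3, 8]. In our game, a player chooses both an alternative and a guess of who benefits from it. The updates are instances of multiplicative weights [4]. The intuition that a random guess can be exchanged with the unknown optimum is familiar from the analysis of Thompson sampling [16].

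## 3 Model

There are $n\ge2$ agents and a finite set $A$ of $m$ alternatives. We write $u\vee u'$ and $u\wedge u'$ for coordinatewise maxima and minima, $e_i$ for a standard basis vector, and $y(S):=\sum_{c\in S}y_c$.

**Definition 3.1 (A family of objectives).** The family $\mathscr F$ consists of the nondecreasing functions $f:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ with $f(0)=0$ such that, for all $u,u'$ and all $t\in[0,1]$,

$$f(u\vee u')+f(u\wedge u')\le f(u)+f(u')\qquad\text{and}\qquad f(tu)\ge t f(u).$$

We call $f$ *homogeneous* if the second inequality is always an equality.

Social welfare and the $\ell_p$-norms are homogeneous members of $\mathscr F$. The family also contains $\sum_j g_j(\sum_i\alpha_{ij}u_i)$, the form studied in [14], whenever $\alpha_{ij}\ge0$ and each $g_j$ is concave and nondecreasing with $g_j(0)=0$.

**Definition 3.2 (Rankings and queries).** An algorithm is given $f\in\mathscr F$ and, for each agent $i$, a strict ranking $\succ_i$ of $A$ such that $a\succ_i b$ implies $v_i(a)\ge v_i(b)$. It adaptively queries values $v_i(a)$ and outputs an alternative $\hat a$. It has distortion at most $D$ if $\mathbb E[F(\hat a)]\ge \mathrm{OPT}/D$ on every instance.

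Let $V_i:=\max_a v_i(a)$. One query at the top of $\succ_i$ reveals it. For objectives that are not homogeneous, we need a bound on the range of the utilities.

**Assumption 1 (Range of utilities).** Either $f$ is homogeneous, in which case we set $\tau:=1/n$, or the algorithm knows a $\tau\in(0,1]$ such that every nonzero $v_i(a)$ is at least $\tau V_i$.

For social welfare, this places no restriction on the utilities.

**Problem 1.** Given a constant $D$, find the smallest number of queries per agent, as a function of $n$ alone, with which distortion $D$ is achievable for every $m$.

## 4 Theoretical results

### 4.1 Logarithmically many queries and a factor of two are unavoidable

**Theorem 4.1 (Limits of value queries).** *Let $f$ be the social welfare. The following hold for randomized algorithms.*

*(a) Let $D\ge1$ and $R:=\lfloor\log n/\log\lceil4D\rceil\rfloor$. An algorithm with distortion at most $D$ for every $m$ makes, on some instance, at least $\frac n4\big(\frac{R}{4D}-1\big)$ queries in total in expectation.*

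*(b) Let $0<\varepsilon<1$. For any $n\ge2$ and $m$, distortion $2-\varepsilon$ requires a budget of at least $\frac12\log_2(\varepsilon m/2)$ queries per agent.*

Thus, the best one can hope for in Problem 1 is distortion close to $2$ with $O(\log n)$ queries per agent. Part (a) shows that averaging the budget over the agents does not help. The proof is in Section 5.1.

### 4.2 An algorithm whose budget does not depend on the number of alternatives

Fix $0<\varepsilon\le1$ and set $\eta:=1/\lceil40/\varepsilon\rceil$. The algorithm first queries every $V_i$. Let $G_0:=\max_i f(V_ie_i)$, and let $a_0$ be the top alternative of an agent attaining this maximum. If $G_0=0$ then $\mathrm{OPT}=0$ (Lemma 5.1), so we assume $G_0>0$.

**Claims and profiles.** Given a ratio $\rho>1$, define

$$L:=1+\Big\lceil\log_\rho\frac1{\eta\tau}\Big\rceil,\qquad \mathcal C:=[n]\times[L],\qquad z_{(i,\ell)}:=V_i\,\rho^{1-\ell}.$$

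We call $c=(i,\ell)\in\mathcal C$ a *claim* of agent $i(c):=i$. It *holds at* $a$ if $v_i(a)\ge z_c$. The *profile* $T(a)$ is the set of claims that hold at $a$. Set $\sigma_c(a):=1$ if $c\in T(a)$, and $\sigma_c(a):=-1$ otherwise.

For $S\subseteq\mathcal C$, let $u^S_i$ be the largest $z_c$ among the claims of $i$ in $S$, or $0$ if there is none. Define

$$h(S):=f(u^S),\qquad P:=\{y\in\mathbb R^{\mathcal C}_{\ge0}:\ y(S)\le h(S)\text{ for all }S\subseteq\mathcal C\}.$$

A vector in $P$ divides credit for the objective among the claims. The algorithm knows $h$ and $P$.

**Balanced lotteries.** For a set $\Lambda\subseteq\mathcal C$ of *live* claims and a *target* $0<G\le h(\Lambda)$, let

$$Y(\Lambda,G):=\{y\in P:\ y\text{ is supported on }\Lambda\text{ and }y(\Lambda)=G\}.$$

Let $\operatorname{sgn}_c(b,a)$ be $1$, $0$, or $-1$ according as $b\succ_{i(c)}a$, $b=a$, or $a\succ_{i(c)}b$.

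A *lottery* consists of a distribution $x$ on $A$ and a vector $y^b\in Y(\Lambda,G)$ for each $b\in A$. Given positive weights $(\kappa_c)_{c\in\Lambda}$, it is *$\kappa$-balanced* if

$$\sum_{b\in A}x(b)\sum_{c\in\Lambda}\kappa_c\,y_c\,y^b_c\operatorname{sgn}_c(b,a)\ \ge\ 0\qquad\text{for all }a\in A\text{ and }y\in Y(\Lambda,G).\tag{1}$$

Such a lottery always exists, and finding it takes no queries (Lemma 5.2).

**Our algorithm.** The algorithm keeps a *doubt* $d_c$ for each claim and a *weight* $w_i$ for each agent. We write $W:=\sum_iw_i$.

---

**Algorithm 1**

1. Set $\rho:=1+\eta$, $\Lambda:=\mathcal C$, $G:=G_0$, $\hat a:=a_0$, and $r:=1$. Set every $d_c$ and $w_i$ to $1$.
2. While $h(\Lambda)\ge G$ and $rW\le n/\eta$:
   - Compute a $\kappa$-balanced lottery for $(\Lambda,G)$, where $\kappa_c:=d_c/w_{i(c)}$.
   - Perform one of the following actions, chosen with probability proportional to its rate.
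     - **Test $(b,c)$**, for $b\in A$ and $c\in\Lambda$, has rate $x(b)\,y^b_c/w_{i(c)}$. Query $v_{i(c)}(b)$ and let $s:=\sigma_c(b)$. Multiply $d_c$ by $1-\eta s$ and $w_{i(c)}$ by $1+\eta s+3\eta^2$. If now $d_c\ge\eta^{-2}$, remove $c$ from $\Lambda$.
     - **Audit $b$**, for $b\in A$, has rate $4\eta G\,x(b)/W$. Query every agent at $b$. If $F(b)>(\frac12-2\eta)G$, the audit *succeeds*: set $\hat a:=b$, multiply $G$ by $1+\eta$, and halve $r$. Otherwise, multiply $r$ by $1+\eta/4$.
3. Return $\hat a$.

---

**Main theoretical results.**

**Theorem 4.2 (Guarantee of Algorithm 1).** *Suppose $f\in\mathscr F$ and Assumption 1 holds. On every execution, Algorithm 1 makes*

$$O\Big(\frac{1}{\varepsilon^{3}}\log\frac2\varepsilon\cdot\log\frac{n}{\varepsilon\tau}\Big)$$

*queries to each agent. Its distortion is at most $2+\varepsilon$. Moreover, $F(\hat a)\ge\mathrm{OPT}/(2+\varepsilon)$ with probability at least $1-\varepsilon$.*

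For social welfare and fixed $\varepsilon$, the budget is $O(\log n)$. Together with Theorem 4.1, this gives the answer $\Theta(\log n)$ to Problem 1 for every $D>2$. Randomness is used only to spread the queries evenly among the agents.

**Theorem 4.3 (A deterministic guarantee).** *Under the same conditions, there is a deterministic algorithm with distortion at most $2+\varepsilon$. It makes $\operatorname{poly}(1/\varepsilon)\cdot n\log(n/\tau)$ queries in total and at most $\operatorname{poly}(1/\varepsilon)\cdot\log^2(n/\tau)$ queries to any one agent.*

For social welfare and fixed $\varepsilon$, the total is optimal by Theorem 4.1(a). The proofs are in Sections 5.2 and 5.3.

### 4.3 Proof overviews

#### 4.3.1 Obstacles to extending earlier approaches

Binary search in a ranking costs $\log m$ queries, so we cannot find where an agent's utility drops. Theorem 4.1(b) shows that we cannot identify the optimal alternative $a^\star$ either.

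One can instead discard claims in rounds, using a stable lottery to decide where to query. Each round wrongly discards a small constant fraction of the profile of $a^\star$, and these losses accumulate over about $\log n$ rounds. There are also about $\log n$ utility levels, and treating them separately multiplies the budget by their number.

#### 4.3.2 Overview of the proof of Theorem 4.2

Suppose first that the profile of $a^\star$ is known. Weight each agent by its share of $F(a^\star)$, and draw $b$ from a maximal lottery. In expectation, agents carrying at least half of the weight rank $b$ at least as high as $a^\star$. Their claims then hold at $b$. Thus, as in [14], the profile and the rankings suffice, here up to a factor of two.

To learn the profile, we track two quantities.

The first is the total doubt on the claims of $a^\star$. Such a claim can fail a test only at an alternative ranked below $a^\star$. Condition (1) ensures that these tests are offset by tests above $a^\star$. Hence the total doubt is a supermartingale, and the loss from discarded claims does not accumulate.

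The second is $rW$. If $F(b)$ is somewhat less than $G/2$, then most of the claims guessed for $b$ fail, and $W$ tends to fall. If $F(b)$ is larger, an audit can discover $b$ and raise the target, which happens only $O(\log n)$ times. So $W$ stays polynomial in $n$.

Finally, each test increases the product of the agent's weight and all of its doubts by a fixed factor. The doubts are bounded, so the agent is tested $O(L+\log n)$ times. The number of levels therefore enters additively.

## 5 Proofs

### 5.1 Proof of Theorem 4.1

**Part (a).** Let $k:=\lceil4D\rceil$. We may assume $R>4D$. Take $\lfloor n/k^R\rfloor$ complete $k$-ary trees of height $R$, and identify their $n'\ge n/2$ leaves with distinct agents. The other agents have utility $0$. Each internal node independently *marks* a uniformly random leaf below it.

An alternative assigns every internal node to a leaf below it. An agent who receives no node has utility $0$. Otherwise, let the highest node it receives have height $t$. Its utility is $k^t$ if that node marks it, and $k^{t-1}$ if not. Each agent ranks the alternatives by this height, breaking ties in a fixed way. These rankings are consistent with every choice of marks. A query reveals at most whether one node marks one leaf.

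Consider the alternative that assigns each node to its marked leaf. A node of height $t$ contributes $k^t$ unless one of its ancestors marks the same leaf. This has probability at most $\sum_{t'>t}k^{-t'}\le\frac12$. There are $n'/k^t$ nodes of height $t$, so

$$\mathbb E[\mathrm{OPT}]\ge Rn'/2.$$

Now fix a node $\nu$ of height $t$, the algorithm's coins, and all other marks. Let $q_\nu$ be the number of queries about $\nu$. Suppose the algorithm probes $j$ distinct leaves of $\nu$ when every such query is answered "unmarked." Then its output assigns $\nu$ to the marked leaf with probability at most $(j+1)/k^t$.

If the mark is the $s$-th probed leaf, then $q_\nu\ge s$. If it is none of them, then $q_\nu\ge j$. Hence $\mathbb E[q_\nu]\ge j/2$, and the expected contribution of $\nu$ is at most $k^{t-1}+2\mathbb E[q_\nu]+1$.

Let $q$ be the total number of queries. There are at most $n'$ internal nodes, so

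$$\frac{Rn'}{2D}\le\mathbb E[F(\hat a)]\le\frac{Rn'}{k}+2\mathbb E[q]+n'.$$

Using $k\ge4D$ and $n'\ge n/2$ gives $\mathbb E[q]\ge\frac n4\big(\frac R{4D}-1\big)$.

**Part (b).** Let $A=[m]$ and draw $s$ uniformly from $[m]$. Set $v_1(a)=\mathbf 1[a\le s]$ and $v_2(a)=\mathbf 1[a\ge s]$, and give all other agents utility $0$. Agent 1 ranks $1\succ\dots\succ m$, and agent 2 has the reverse ranking. Then $F(s)=2$, and $F(a)=1$ for $a\ne s$.

With fixed coins and a budget of $Q$, an algorithm sees at most $4^Q$ different transcripts on these instances. Hence $\mathbb E[F(\hat a)]\le1+4^Q/m$. Distortion $2-\varepsilon$ requires this to be at least $2/(2-\varepsilon)\ge1+\varepsilon/2$. ∎

### 5.2 Proof of Theorem 4.2

Fix an optimal alternative $a^\star$. Besides the minimax theorem, we use two standard facts.

- **Edmonds's theorem [9].** If $h$ is monotone and submodular with $h(\emptyset)=0$, then for every $S$ there is a $y\in P$ supported on $S$ with $y(S)=h(S)$.
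- **Ville's inequality [17].** A nonnegative supermartingale starting at $X_0$ ever reaches $\lambda$ with probability at most $X_0/\lambda$.

#### 5.2.1 Profiles and lotteries

**Lemma 5.1 (Rounding).** *For every $\rho>1$:*

1. *The function $h$ is monotone and submodular, and $h(\emptyset)=0$.*
2. *$G_0\le F(a_0)\le\mathrm{OPT}\le h(\mathcal C)\le nG_0$.*
3. *$h(T(a))\le F(a)$ for all $a$, and $h(T(a^\star))\ge(1-\eta)\,\mathrm{OPT}/\rho$.*

*Proof.* We have $u^{S\cup S'}=u^S\vee u^{S'}$ and $u^{S\cap S'}\le u^S\wedge u^{S'}$. This and Definition 3.1 give item 1.

Definition 3.1 also gives $f(u+u')\le f(u)+f(u')$ when $u$ and $u'$ have disjoint supports. Hence $h(\mathcal C)=f(V_1,\dots,V_n)\le nG_0$. The rest of item 2 and the first part of item 3 follow from monotonicity.

For the last part, let $u_i:=v_i(a^\star)$. Obtain $\bar u$ from $u$ by zeroing each coordinate with $u_i<\eta\tau V_i$. Since $z_{(i,1)}=V_i$ and $z_{(i,L)}\le\eta\tau V_i$, we have $u^{T(a^\star)}\ge\bar u/\rho$. Therefore $h(T(a^\star))\ge f(\bar u)/\rho$.

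If all nonzero utilities are at least $\tau V_i$, then $\bar u=u$. If $f$ is homogeneous, then $\tau=1/n$ and

$$f(u)\le f(\bar u)+\sum_i\eta\tau f(V_ie_i)\le f(\bar u)+\eta\,\mathrm{OPT}.$$

In both cases $f(\bar u)\ge(1-\eta)\mathrm{OPT}$. ∎

By Edmonds's theorem, fix $y^\star\in P$ supported on $T(a^\star)$ with

$$H:=y^\star(\mathcal C)=h(T(a^\star))\ge(1-\eta)\,\mathrm{OPT}/\rho.\tag{2}$$

**Lemma 5.2 (Balanced lotteries).** *Let $0<G\le h(\Lambda)$. A $\kappa$-balanced lottery exists. If in addition $y^\star(\Lambda)\ge G$, then every $\kappa$-balanced lottery satisfies*

$$\sum_bx(b)\sum_{c\in\Lambda}\kappa_c\,y^\star_c\,y^b_c\,\sigma_c(b)\ \ge\ 0.\tag{3}$$

*Proof.* The polytope $Y:=Y(\Lambda,G)$ is nonempty, by Edmonds's theorem and scaling. Let $X\subseteq\mathbb R^{A\times\Lambda}$ be the convex hull of $\{e_b\otimes y:b\in A,\ y\in Y\}$. Since $Y$ is convex, each $\xi\in X$ has the form $\xi_{bc}=x(b)y^b_c$ for some lottery. Define

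$$M(\xi,\xi'):=\sum_{b,a\in A}\sum_{c\in\Lambda}\kappa_c\,\xi_{bc}\,\xi'_{ac}\operatorname{sgn}_c(b,a).$$

This bilinear form is antisymmetric, so the zero-sum game it defines on $X\times X$ has value $0$. By the minimax theorem, some $\xi\in X$ satisfies $M(\xi,\xi')\ge0$ for all $\xi'\in X$. Taking $\xi'=e_a\otimes y$ gives (1).

Now suppose $y^\star(\Lambda)\ge G$. Restrict $y^\star$ to $\Lambda$ and multiply it by $G/y^\star(\Lambda)\le1$. The resulting vector lies in $Y$, so (1) applies to it with $a=a^\star$.

It remains to check that $\sigma_c(b)\ge\operatorname{sgn}_c(b,a^\star)$ for every $c\in T(a^\star)$. If $b=a^\star$ or $b\succ_{i(c)}a^\star$, then $c$ holds at $b$ and the left side is $1$. Otherwise the right side is $-1$. ∎

#### 5.2.2 The number of queries

For every $s\in[-1,1]$, since $\eta\le1/3$,

$$(1-\eta s)(1+\eta s+3\eta^2)=1+(3-s^2-3\eta s)\,\eta^2\ \ge\ 1+\eta^2.\tag{4}$$

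**Lemma 5.3.** *Algorithm 1 always terminates and satisfies the query bound of Theorem 4.2.*

*Proof.* At any time, let $N_i$ be the number of tests of agent $i$. Let $J$ and $J'$ be the numbers of successful and unsuccessful audits. Then $r=2^{-J}(1+\eta/4)^{J'}$, and the following hold throughout.

- We have $J\le1+\log_{1+\eta}n$, because an iteration starts only if $G\le h(\Lambda)\le nG_0$.
- We have $rW\le2n/\eta$, because one iteration at most doubles $rW$.
- We have $d_c\le2\eta^{-2}$ for all $c$, because a removed claim is never tested again.
- We have $w_i\prod_{\ell}d_{(i,\ell)}\ge(1+\eta^2)^{N_i}$, by (4).

Since $\eta^2\le\eta/4$, these give

$$(1+\eta^2)^{N_i+J'}\le 2^J\,r\,w_i\,(2\eta^{-2})^L\le\frac{2n}{\eta}\,2^J\,(2\eta^{-2})^L.$$

Take logarithms and use $L=O(\eta^{-1}\log\frac1{\eta\tau})$ and $J=O(\eta^{-1}\log n)$. We get

$$N_i+J'=O\Big(\eta^{-3}\log\frac1\eta\cdot\log\frac n{\eta\tau}\Big).$$

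Agent $i$ answers $1+N_i+J+J'$ queries. Each iteration increases one of these bounded counters, so the algorithm terminates. ∎

Say that the algorithm *aborts* if $rW$ ever exceeds $n/\eta$.

**Lemma 5.4.** *The algorithm aborts with probability at most $\eta$.*

*Proof.* Condition on the state at the start of an iteration, and let $Z$ be the sum of all rates. Set $\zeta_b:=-\frac12$ if an audit of $b$ would succeed, and $\zeta_b:=\eta/4$ otherwise.

A test $(b,c)$ changes $rW$ by $r\,w_{i(c)}(\eta\sigma_c(b)+3\eta^2)$. An audit of $b$ changes it by $rW\zeta_b$. Hence the expected change is

$$\frac rZ\sum_bx(b)\Big[\eta\sum_{c\in\Lambda}y^b_c\sigma_c(b)+3\eta^2G+4\eta G\zeta_b\Big].$$

Since $y^b\in P$, Lemma 5.1 gives $y^b(T(b))\le F(b)$. Therefore

$$\sum_{c\in\Lambda}y^b_c\sigma_c(b)=2y^b(T(b))-G\le\min\{2F(b)-G,\ G\}.$$

If $F(b)\le(\frac12-2\eta)G$, the bracket is at most $-4\eta^2G+3\eta^2G+\eta^2G=0$. Otherwise, it is at most $\eta G+3\eta^2G-2\eta G\le0$.

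Thus $rW$, held constant after termination, is a nonnegative supermartingale starting at $n$. Ville's inequality proves the lemma. ∎

#### 5.2.3 The value of the output

**Lemma 5.5.** *With probability at least $1-2\eta$, the final target satisfies $G\ge(1-\eta)H$.*

*Proof.* Let $\Psi:=\sum_{c\in\mathcal C}y^\star_cd_c$, which starts at $H$. Stop at the first time when $y^\star(\Lambda)<G$ or the loop ends. Before that time, the expected change of $\Psi$ in an iteration is

$$-\frac\eta Z\sum_bx(b)\sum_{c\in\Lambda}\frac{d_c}{w_{i(c)}}\,y^\star_c\,y^b_c\,\sigma_c(b).$$

This is at most $0$ by (3). By Ville's inequality, $\Psi\le H/\eta$ at the stopping time with probability at least $1-\eta$.

Suppose this happens and the algorithm does not abort. By Lemma 5.4, this has probability at least $1-2\eta$. Each removed claim has $d_c\ge\eta^{-2}$, so at the stopping time

$$y^\star(\mathcal C\setminus\Lambda)\le\eta^2\Psi\le\eta H.$$

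At that time we also have $y^\star(\Lambda)<G$. Indeed, if the loop ended without aborting, then $y^\star(\Lambda)\le h(\Lambda)<G$. Hence $G>(1-\eta)H$, and $G$ never decreases. ∎

#### 5.2.4 Completing the proof of Theorem 4.2

Lemma 5.3 gives the query bound. The inequality

$$F(\hat a)\ge\Big(\frac12-2\eta\Big)\frac{G}{1+\eta}$$

holds initially by Lemma 5.1, and every successful audit preserves it. By Lemma 5.5 and (2), with probability at least $1-2\eta$,

$$F(\hat a)\ge\Big(\frac12-2\eta\Big)\frac{(1-\eta)^2}{(1+\eta)^2}\,\mathrm{OPT}\ge\Big(\frac12-4\eta\Big)\mathrm{OPT}.$$

Consequently $\mathbb E[F(\hat a)]\ge(\frac12-5\eta)\mathrm{OPT}$. Both guarantees follow, because $\eta\le\varepsilon/40$ implies $\frac12-5\eta\ge\frac1{2+\varepsilon}$. ∎

### 5.3 Proof of Theorem 4.3

We replace random tests by fractional ones. Each claim collects fractional tests in a *bucket* $\mu_c$, which is a measure on $A$. When the bucket has mass $1$, a few queries evaluate all of it approximately. Weights now belong to claims, and we write $W:=\sum_{c\in\mathcal C}w_c$.

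Let $K(b)$ be the set of claims *known* to hold at $b$. That is, $c\in K(b)$ if a query has shown that $c$ holds at $b$ or at an alternative that $i(c)$ ranks below $b$. Since $K(b)\subseteq T(b)$, we have $h(K(b))\le F(b)$.

---

**Algorithm 2** (input: a fixed target $G>0$ and a ratio $\rho>1$)

Set $\Lambda:=\mathcal C$. For each $c$, set $d_c:=w_c:=1$ and $\mu_c:=0$. While $h(\Lambda)\ge G$, repeat the following steps.

1. Compute a $\kappa$-balanced lottery for $(\Lambda,G)$, where $\kappa_c:=d_c/w_c$.
2. Add $\theta\,x(b)y^b_c/w_c$ to $\mu_c(b)$ for all $b\in A$ and $c\in\Lambda$. Here $\theta\ge0$ is the largest number that keeps the mass of every bucket at most $1$.
3. Choose a claim $c$ whose bucket has mass $1$. For $j=1,\dots,1/\eta$, query agent $i(c)$ at the first alternative in its ranking at which the cumulative mass of $\mu_c$ is at least $j\eta$. Let $p$ be $\eta$ times the number of indices $j$ for which $c$ holds at the queried alternative.
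4. If some $b$ has $h(K(b))>(\frac12-3\eta)G$, return $b$.
5. Set $s:=\min\{1,\,2p+2\eta-1\}$. Multiply $d_c$ by $1-\eta s$ and $w_c$ by $1+\eta s+3\eta^2$. Empty $\mu_c$. If now $d_c\ge\eta^{-2}$, remove $c$ from $\Lambda$.

If the loop ends, report failure.

---

A claim holds on a prefix of its agent's ranking. Hence, after Step 3,

$$p\ \le\ \mu_c\{b:c\in K(b)\}\ \le\ \mu_c\{b:c\in T(b)\}\ \le\ p+\eta.\tag{5}$$

**Lemma 5.6.** *Algorithm 2 terminates. It makes $\operatorname{poly}(1/\eta)\cdot nL$ queries in total and at most $\operatorname{poly}(1/\eta)\cdot L\log(nL)$ queries to any agent.*

*Proof.* Consider the end of any completed iteration, and let $\Theta$ be the sum of the values $\theta$ so far. Index the executions of Step 5 by $t$. Let $w^{(t)}$ be the weight of the chosen claim just before its update, and let $p^{(t)}$ be the corresponding value of $p$. Since $s\le2p+2\eta-1$,

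$$W-|\mathcal C|\le2\eta\sum_tw^{(t)}p^{(t)}-(\eta-5\eta^2)\sum_tw^{(t)}.\tag{6}$$

A claim's weight is constant while its bucket fills, and Step 2 increases $\sum_cw_c\,\mu_c(A)$ by exactly $\theta G$. Therefore

$$\sum_tw^{(t)}=\Theta G-\sum_cw_c\,\mu_c(A)\ge\Theta G-W.$$

The sets $K(b)$ only grow. Using their current values, the first inequality in (5) gives

$$\sum_tw^{(t)}p^{(t)}\le\sum_{\text{iterations}}\theta\sum_bx(b)\,y^b(K(b))\le\Big(\frac12-3\eta\Big)\Theta G.$$

The last step holds because $y^b(K(b))\le h(K(b))$ and Step 4 did not return. Substituting both bounds into (6) gives

$$W-|\mathcal C|\le-\eta^2\Theta G+\eta W,$$

and so $W\le2|\mathcal C|$.

Let $N_c$ be the number of times $\mu_c$ has been emptied. By (4) and the bound $d_c\le2\eta^{-2}$,

$$\sum_c(1+\eta^2)^{N_c}\le\sum_cw_cd_c\le4\eta^{-2}|\mathcal C|.$$

Thus each $N_c$ is $O(\eta^{-2}\log(nL/\eta))$. By Jensen's inequality, their average is $O(\eta^{-2}\log(1/\eta))$. Each iteration makes $1/\eta$ queries to the owner of the chosen claim, and at most one iteration is incomplete. ∎

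**Lemma 5.7.** *Any alternative $b$ returned by Algorithm 2 has $F(b)>(\frac12-3\eta)G$. If $G\le(1-\eta)^2\,\mathrm{OPT}/\rho$, then the algorithm does not fail.*

*Proof.* The first statement follows from Step 4. For the second, (2) gives $G\le(1-\eta)H$. Define

$$\widetilde\Psi:=\sum_{c\in\mathcal C}y^\star_c\,d_c\Big(1-\eta\sum_b\mu_c(b)\sigma_c(b)\Big).$$

Each term is nonnegative. We show by induction that $\widetilde\Psi\le H$ whenever the loop condition is checked. Initially $\widetilde\Psi=H$.

Suppose the bound holds at one such check. Removed claims have empty buckets and $d_c\ge\eta^{-2}$. Hence

$$h(\Lambda)\ge y^\star(\Lambda)\ge(1-\eta^2)H\ge G,$$

so the loop continues and (3) applies. Step 2 changes $\widetilde\Psi$ by $-\eta\theta$ times the left side of (3), so it does not increase $\widetilde\Psi$. By (5), we have $s\ge\sum_b\mu_c(b)\sigma_c(b)$ in Step 5, so that step does not increase $\widetilde\Psi$ either.

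The loop condition therefore always holds. By Lemma 5.6, the algorithm eventually returns in Step 4. ∎

**Completing the proof of Theorem 4.3.** It remains to find a good target. We first locate $\mathrm{OPT}$ up to a constant factor, using coarse ratios $\rho$ to keep this search cheap.

Maintain a number $B$ and an integer $g$ such that $B\le\mathrm{OPT}\le2^gB$. Start with $B=G_0$ and $g=\lceil\log_2n\rceil$. While $g>16$, run Algorithm 2 with $G=2^{\lfloor g/2\rfloor}B$ and $\rho=2^{\lfloor g/4\rfloor}$. By Lemma 5.7, there are two cases.

- If it returns an alternative, then $\mathrm{OPT}\ge G/4$, and we set $B:=G/4$.
- If it fails, then $\mathrm{OPT}\le4\rho G$, and we keep $B$.

In both cases the invariant holds after replacing $g$ by $\lfloor3g/4\rfloor+2\le7g/8$. A run with parameter $g$ has $L=O(1+g^{-1}\log\frac1{\eta\tau})$. Since $g$ decreases geometrically, these values of $L$ sum to $O(\log\frac n{\eta\tau})$.

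Once $g\le16$, run Algorithm 2 with $\rho=1+\eta$ for each target $G=\frac B2(1+\eta)^j\le2^{16}B$, where $j=0,1,\dots$. There are $O(1/\eta)$ such targets. Output the alternative returned for the largest target that does not fail.

The number $(1-\eta)^2\mathrm{OPT}/(1+\eta)$ lies in $[B/2,\,2^{16}B]$. Some target is at most this number and within a factor $1+\eta$ of it. By Lemma 5.7, that target does not fail, and so

$$F(\hat a)\ge\Big(\frac12-3\eta\Big)\frac{(1-\eta)^2}{(1+\eta)^2}\,\mathrm{OPT}\ge\Big(\frac12-5\eta\Big)\mathrm{OPT}\ge\frac{\mathrm{OPT}}{2+\varepsilon}.$$

Over all runs, the values of $L$ sum to $\operatorname{poly}(1/\eta)\cdot\log(n/\tau)$. Lemma 5.6 now gives both query bounds. ∎

## 6 Limitations and conclusion

We studied the selection of one alternative from rankings and a few value queries, with no bound on the number of alternatives. For social welfare and every constant distortion above $2$, the optimal randomized budget is $\Theta(\log n)$ per agent, and the optimal deterministic total is $\Theta(n\log n)$. Below distortion $2$, the budget must grow with $m$. The algorithms avoid this growth by testing claims about the profile of the optimum without trying to locate the optimum itself.

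Several questions remain. For deterministic algorithms, the maximum number of queries to one agent lies between $\Omega(\log n)$ and $O(\log^2n)$, and we do not close this gap. We have not optimized the dependence on $\varepsilon$ or treated distortion exactly $2$. The lower bound in Theorem 4.1(a) uses exponentially many alternatives, so randomized algorithms may need fewer queries when $m$ is polynomial in $n$.

Our guarantees concern queries. Each iteration solves a linear program with variables for every alternative, so a large implicit set $A$ would need additional structure to be handled efficiently. Finally, we assume exact rankings and truthful answers, and we have not evaluated the algorithms empirically.
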